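\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\bxi}{{\boldsymbol\xi}}
\newcommand{\wt}{{\mathbf w}}
\newcommand{\ut}{{\mathbf u}}
\newcommand{\vt}{{\mathbf v}}
\newcommand{\bJ}{{\mathbf J}}
\newcommand{\bS}{{\mathbf S}}
\newcommand{\bA}{{\mathbf A}}
\newcommand{\bT}{{\mathbf T}}
\newcommand{\bM}{{\mathbf M}}
\newcommand{\bI}{{\mathbf I}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\R}{{\mathbb R}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{eg}{Example}

\title{A Short Proof of Convergence for\\ Symplectic Gradient Adjustment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several players descend their own losses at the same time, they can circle an equilibrium without ever approaching it. Symplectic gradient adjustment (SGA) corrects for the rotation. Letcher et al.\ (2019) proved that it converges locally to every stable fixed point of an $n$-player differentiable game, provided the learning rate is small and the weight $\lambda$ of the adjustment lies in $(0,4/\kappa)$, where $\kappa$ is the additive condition number.

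We give a short, self-contained proof of this theorem for the whole range of $\lambda$. The key step is a two-line identity, which evaluates the stability condition at a \emph{look-ahead point}. It shows that each update shrinks the distance to the fixed point by a constant factor. The proof needs no matrix square roots, no analysis of kernels, no complex eigenvalues and no fixed-point theorem.
\end{abstract}

\section{Introduction}

Many learning systems, such as generative adversarial networks, consist of modules with different objectives. Training them amounts to playing a game, and simultaneous gradient descent can spiral away from equilibrium even when the game is bilinear. Symplectic gradient adjustment \citep{balduzzi:18} uses the antisymmetric part of the game Jacobian to steer the updates inward. Its main guarantee is the local convergence theorem of \citet[Theorem~10]{letcher:19}. This paper derives that guarantee by completing one square.

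\subsection{Background and problem description}

The theorem is delicate for two reasons. Firstly, the symmetric part $\bS$ of the Jacobian is only \emph{semi}definite at a stable fixed point, so in some directions the adjustment must supply all of the attraction. Secondly, $\bS$ need not commute with the antisymmetric part $\bA$, so the adjustment creates a cross term that can have either sign.

The original proof has three stages. The first compares the adjusted gradient with the gradient of the Hamiltonian. It shifts $\bS$, takes a matrix square root, bounds the cross term by Cauchy--Schwarz and an operator norm, completes a square in the resulting norms, and obtains strictness by examining the kernels of $\bS$ and $\bA$. The second stage converts this inequality into information on the complex spectrum of the linearized update, using the fact that reversing a product of two matrices preserves its eigenvalues. The third applies Ostrowski's theorem \citep[10.1.3]{ortega:00}.

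\subsection{Outline and summary of main contributions}

\paragraph{The look-ahead inequality.}
Lemma~\ref{l:key} replaces the first stage. We eliminate $\bA$ by a substitution, after which the cross term is absorbed exactly into the quadratic form of the shifted matrix $\bS$. The only estimates are the upper and lower bounds on that form. Strictness can be read off from the result, with an explicit constant.

\paragraph{Convergence.}
Theorem~\ref{t:main} follows by expanding the squared distance to the fixed point, so the second and third stages are not needed. Lemma~\ref{l:key} and theorem~\ref{t:main} make up the entire proof. The rest of section~\ref{s:conv} recovers the original Hamiltonian inequalities as a by-product and examines the constant $4$.

\subsection{Related work}

SGA and the additive condition number were introduced by \citet{balduzzi:18}, and the convergence theorem is due to \citet{letcher:19}. We keep one device from the original proof: subtracting from $\bS$ its smallest eigenvalue. \citet{gemp:18} found the algorithm independently, studied it through monotonicity, and related it to the extragradient method of \citet{korpelevich:76}. Our look-ahead point resembles the extragradient predictor, although it appears only in the analysis.

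The closest later work is \citet{vater:25}. They study SGA in two-player games with $C^3$ losses, by way of strong monotonicity, cocoercivity and an auxiliary iteration in which $\bA$ is frozen at the equilibrium, and they obtain explicit parameter bounds. \citet{foglia:26} observe that the monotonicity argument applies to any number of players. Proving convergence of SGA by Euclidean contraction is therefore not new, and our last step is the classical estimate for strongly monotone maps, see \citet[Proposition~4.4]{vater:25}. We make no claim about how their constants compare with ours. Our contribution is identity~\eqref{e:identity}, which we have not seen elsewhere, and which delivers the required monotonicity on all of $(0,4/\kappa)$ at once.

\paragraph{Notation.}
The Euclidean inner product is $\langle\cdot,\cdot\rangle$, and $\|\cdot\|$ is the associated vector or operator norm. For symmetric matrices, $\bS\preceq\bT$ means $\langle\ut,\bS\ut\rangle\le\langle\ut,\bT\ut\rangle$ for all $\ut$. We read $4/\kappa$ as $\infty$ when $\kappa=0$.

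\section{The Local Structure of the Adjustment}

\subsection{Games and Stable Fixed Points}

The setting is that of \citet{letcher:19}.

\begin{defn}[differentiable game]
Each of $n$ players controls one block of the parameter vector $\wt=(\wt_1,\ldots,\wt_n)\in\R^d$ and has a $C^2$ loss $\ell_i:\R^d\to\R$. The \textbf{simultaneous gradient} is $\bxi=(\nabla_{\wt_1}\ell_1,\ldots,\nabla_{\wt_n}\ell_n)$. Its Jacobian splits as $\bJ=\bS+\bA$, where
\[
\bS=\tfrac12(\bJ+\bJ^\intercal)
\quad\text{and}\quad
\bA=\tfrac12(\bJ-\bJ^\intercal).
\]
The \textbf{additive condition number} $\kappa$ of $\bS$ is its largest eigenvalue minus its smallest.
\end{defn}

\begin{defn}[stable fixed point]
A point $\wt^*$ is a \textbf{stable fixed point} if $\bxi(\wt^*)=0$, $\bS(\wt^*)\succeq0$ and $\bJ(\wt^*)$ is invertible.
\end{defn}

\begin{defn}[symplectic gradient adjustment]
\textbf{SGA} with weight $\lambda$ and learning rate $\alpha$ is the iteration
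\[
\wt^{(k+1)}=\wt^{(k)}-\alpha\,\bxi_\lambda(\wt^{(k)}),
\quad\text{where}\quad
\bxi_\lambda(\wt)=\big(\bI+\lambda\bA(\wt)^\intercal\big)\bxi(\wt).
\]
\end{defn}

\subsection{The Look-Ahead Inequality}

Suppose for a moment that the dynamics are linear, $\bxi(\ut)=\bJ\ut$. Whether a small step from $\ut$ approaches the origin depends on the sign of
\[
\langle\ut,\bxi_\lambda(\ut)\rangle=\langle\ut+\lambda\bA\ut,\;\bJ\ut\rangle .
\]
Pure rotation suggests what kind of bound to look for.

\begin{eg}[the adjustment turns rotation into attraction]\label{eg:rot}
If $\bJ=\bA$ then $\langle\ut,\bxi(\ut)\rangle=0$, so the unadjusted dynamics make no progress. In contrast, $\langle\ut,\bxi_\lambda(\ut)\rangle=\lambda\|\bJ\ut\|^2$. This is positive for all $\ut\neq0$ when $\lambda>0$ and $\bJ$ is invertible.
\end{eg}

A gain of the same kind survives in general, discounted by the factor $1-\lambda\kappa/4$.

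\begin{lem}[look-ahead inequality]\label{l:key}
Let $\bJ=\bS+\bA$ be a real square matrix, with $\bS$ symmetric and $\bA$ antisymmetric. Let $\sigma$ and $\sigma+\kappa$ be the smallest and largest eigenvalues of $\bS$. Then, for every vector $\ut$ and every $\lambda\in\R$,
\begin{equation}\label{e:key}
\langle\ut+\lambda\bA\ut,\;\bJ\ut\rangle
\;\ge\;
\sigma\|\ut\|^2+\lambda\Big(1-\frac{\lambda\kappa}{4}\Big)\|\bJ\ut-\sigma\ut\|^2 .
\end{equation}
\end{lem}

\begin{proof}
Put $\bT=\bS-\sigma\bI$ and $\vt=\bJ\ut-\sigma\ut$. Since $\langle\bA\ut,\ut\rangle=0$ and $\bA\ut=\vt-\bT\ut$,
\begin{align}
\langle\ut+\lambda\bA\ut,\;\sigma\ut+\vt\rangle
&=\sigma\|\ut\|^2+\langle\ut,\bT\ut\rangle+\lambda\langle\vt-\bT\ut,\vt\rangle \notag\\
&=\sigma\|\ut\|^2+\lambda\|\vt\|^2
+\big\langle\ut-\tfrac\lambda2\vt,\;\bT(\ut-\tfrac\lambda2\vt)\big\rangle
-\tfrac{\lambda^2}{4}\langle\vt,\bT\vt\rangle. \label{e:identity}
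\end{align}
Apply $\bT\succeq0$ to the third term and $\bT\preceq\kappa\bI$ to the fourth.
\end{proof}

The name comes from the case $\sigma=0$. There $\ut-\frac\lambda2\vt=\ut-\frac\lambda2\bxi(\ut)$ is the point reached by one step of ordinary gradient descent, and the proof uses the stability condition $\bS\succeq0$ at that point.

\section{Convergence}
\label{s:conv}

\subsection{Convergence to Stable Fixed Points}

\begin{thm}[local convergence of SGA]\label{t:main}
Suppose $\wt^*$ is a stable fixed point of a differentiable game, $\bS(\wt^*)$ has additive condition number $\kappa$, and $0<\lambda<4/\kappa$. Then there are $r>0$ and $\alpha_0>0$ with the following property. For each $\alpha\in(0,\alpha_0)$ there is $q\in[0,1)$ such that, whenever $\|\wt^{(0)}-\wt^*\|<r$, the iterates of SGA satisfy
\[
\|\wt^{(k)}-\wt^*\|\le q^k\,\|\wt^{(0)}-\wt^*\|\qquad\text{for all }k\geq 1.
\]
\end{thm}

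\begin{proof}
Translate so that $\wt^*=0$. Write $\bJ,\bS,\bA$ for the matrices at $0$, and set $\bM=(\bI+\lambda\bA^\intercal)\bJ$. Let $\sigma\ge0$ be the smallest eigenvalue of $\bS$ and let $s=\min_{\|\ut\|=1}\|\bJ\ut-\sigma\ut\|$. By lemma~\ref{l:key},
\[
\langle\wt,\bM\wt\rangle\ge c\,\|\wt\|^2\ \text{ for all }\wt,
\quad\text{where}\quad
c=\sigma+\lambda\Big(1-\frac{\lambda\kappa}4\Big)s^2 .
\]
Here $c>0$: both terms are nonnegative, and if $\sigma=0$ then $s>0$ because $\bJ$ is invertible.

Since $\bxi$ is $C^1$ and vanishes at $0$,
\[
\bxi_\lambda(\wt)=\big(\bI+\lambda\bA^\intercal+o(1)\big)\big(\bJ\wt+o(\|\wt\|)\big)=\bM\wt+o(\|\wt\|).
\]
Choose $r>0$ so that the last error term has norm at most $\frac c2\|\wt\|$ when $\|\wt\|<r$. On this ball, $\langle\wt,\bxi_\lambda(\wt)\rangle\ge\frac c2\|\wt\|^2$ and $\|\bxi_\lambda(\wt)\|\le L\|\wt\|$ with $L=\|\bM\|+\frac c2$. Hence, for $\alpha>0$,
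\[
\|\wt-\alpha\bxi_\lambda(\wt)\|^2\le(1-\alpha c+\alpha^2L^2)\,\|\wt\|^2=:q^2\|\wt\|^2 .
\]
If $\alpha<\alpha_0:=c/L^2$ then $q<1$. The iterates therefore stay in the ball, and the bound follows by induction.
\end{proof}

This proves Theorem~10 of \citet{letcher:19} in full, including the linear rate that Ostrowski's theorem provides. The ball does not depend on the learning rate. Moreover $\bA(\wt)$ is never differentiated, so two continuous derivatives of the losses suffice.

\subsection{Alignment with the Hamiltonian}

The original proof passes through the function $\cH=\frac12\|\bxi\|^2$, whose gradient is $\bJ^\intercal\bxi$. We did not need it, but the corresponding inequalities \citep[Theorem~7]{letcher:19} are also instances of lemma~\ref{l:key}.

\begin{cor}
Fix any point $\wt$, let $\kappa$ be the additive condition number of $\bS=\bS(\wt)$, and let $0<\lambda<4/\kappa$. Then, at $\wt$,
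\[
\langle\bxi_\lambda,\nabla\cH\rangle\ge0\ \text{ if }\bS\succeq0,
\qquad
\langle\bxi_{-\lambda},\nabla\cH\rangle\le0\ \text{ if }\bS\preceq0 .
\]
Both inequalities are strict when $\bJ$ is invertible and $\bxi\neq0$.
\end{cor}

\begin{proof}
Take the upper sign in the first case and the lower sign in the second. Apply lemma~\ref{l:key} with $\ut=\bxi$ to the matrix $\pm\bJ^\intercal$, which has symmetric part $\pm\bS\succeq0$, antisymmetric part $\pm\bA^\intercal$ and the same $\kappa$. The left side of \eqref{e:key} is $\pm\langle\bxi_{\pm\lambda},\nabla\cH\rangle$, and both terms on the right are nonnegative. If $\bJ$ is invertible and $\bxi\ne0$, the first is positive when $\sigma>0$ and the second when $\sigma=0$.
\end{proof}

\subsection{The Constant Four}

For any weight above $4/\kappa$, the distance to a stable fixed point can increase.

\begin{eg}[SGA can step outward when $\lambda>4/\kappa$]\label{eg:four}
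Let $a,\kappa>0$, and let two players control $x$ and $y$ respectively, with losses
\[
\ell_1(x,y)=axy
\quad\text{and}\quad
\ell_2(x,y)=\frac\kappa2y^2-axy .
\]
Then $\bS=\operatorname{diag}(0,\kappa)$ and $\det\bJ=a^2$, so the origin is a stable fixed point with additive condition number $\kappa$. At $\wt=t\cdot(1,\frac{\lambda a}2)$ with $t\neq0$,
\[
\langle\wt,\bxi_\lambda(\wt)\rangle
=t^2\lambda a^2\Big(1-\frac{\lambda\kappa}4+\frac{\lambda^2a^2}4\Big).
\]
If $\lambda\kappa>4$, this is negative for small $a$. A step from $\wt$ then moves away from the origin, whatever the learning rate $\alpha>0$.
\end{eg}

\section{Discussion}

Each hypothesis of the convergence theorem has one job in inequality~\eqref{e:key}. Semidefiniteness makes the first term nonnegative, the condition $0<\lambda<4/\kappa$ does the same for the second, and invertibility prevents the two from vanishing together. When $\kappa>0$, the guaranteed gain $\lambda(1-\lambda\kappa/4)$ is largest at $\lambda=2/\kappa$, the middle of the admissible interval.

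Example~\ref{eg:four} shows that the constant $4$ cannot be raised in theorem~\ref{t:main}, which asserts progress at every step. It does not rule out convergence for larger weights. Indeed, in that example $\bM$ has positive trace and determinant for all $\lambda>0$, so with a small learning rate the iterates still converge. A guarantee beyond $4/\kappa$ would have to measure progress by something other than Euclidean distance.

\end{document}
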